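\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\softO}{\widetilde{\mathcal{O}}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\CN}{\mathcal{CN}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{Near-Optimal Simulation of Harmonizable Gaussian Processes\\ on Regular Frequency Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regular Fourier features represent a harmonizable Gaussian process by $N$ spectral weights. If the process is nonstationary, the covariance of these weights is in general a dense matrix, which takes quadratic time to form and cubic time to factorize. We show that both steps can be avoided. We assume that single entries can be evaluated and that they are bounded by a known envelope whose rescaled rows can be sampled. The mass $c$ of the envelope plays the role of the total variation of the spectral measure. In the real-number model, we construct a sampler whose output has exactly the prescribed Gaussian law once a diagonal jitter is added. With jitter proportional to the marginal spectrum of the envelope, it simulates every such process with mean-square error $\varepsilon c$ in expected time $\softO(N/\varepsilon^2)$. With white jitter at a fixed signal-to-noise ratio, the expected time is $\softO(N^{3/2})$, and it drops to $\softO(N^{2-p/2})$ if the marginal spectrum is bounded in $L^p$, $1\le p\le2$. For $\varepsilon\ge N^{-1/2}$ and for signal-to-noise ratios above a constant, respectively, these worst-case rates are optimal up to logarithms, even among approximate samplers. In contrast, computing a covariance matrix whose Gaussian law is close to the target in total variation can require $\Omega(N^2)$ evaluations. Every harmonizable Gaussian process observed with white noise on a lattice reduces to this setting without discretization error.
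\end{abstract}

\section{Introduction}\label{sec:intro}
Samples of Gaussian processes (GPs) are a basic input in geostatistics, engineering, and machine learning. For stationary GPs, they are cheap to produce. On a grid of $N$ frequencies the spectral weights are independent, and one fast Fourier transform (FFT) turns them into a path. This is the basis of the spectral method of \citet{shinozuka.1972} and of exact simulation by circulant embedding~\citep{wood.1994,dietrich.1997}.

\citet{jawaid.2026} carried the spectral method over to harmonizable GPs. Their regular Fourier features keep the frequency grid, but the weights are now correlated. The $N\times N$ spectral matrix is therefore formed, regularized by a jitter, and factorized. With $2m$ nodes on each of $d$ axes, a sample consists of $(2m)^d$ numbers, whereas the matrix has $(2m)^{2d}$ entries and its Cholesky factorization takes on the order of $(2m)^{3d}$ operations. They identify storage and factorization of this matrix as the main obstacle in several dimensions, and they work with $d=1$.

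We determine, up to logarithms, how much of this cost is necessary when the matrix is accessed entry by entry under a known envelope. The answer is governed by the condition that defines harmonizability, namely bounded variation of the spectral measure. At a fixed noise level, this condition makes it possible to draw an exact sample while reading a vanishing fraction of the matrix. No smoothness, separability, sparsity, or low rank is assumed.

Let $c$ be the mass of the envelope (Section~\ref{sec:access}), and let $\softO$ hide logarithmic factors. The paper makes four contributions:
\begin{itemize}
\item We construct an exact sampler for the jittered spectral weights. Its expected cost is controlled by the row sums of the envelope (Theorem~\ref{thm:sampler}).
\item For the noise-free process, we show that mean-square error $\varepsilon c$ is reached in time $\softO(N/\varepsilon^2)$ and that this is optimal for $\varepsilon\ge N^{-1/2}$ (Theorem~\ref{thm:shaped}).
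\item For white noise at a fixed signal-to-noise ratio above a constant, we show that the optimal exponent of $N$ is $3/2$. An $L^p$ bound on the marginal spectrum, $1\le p\le 2$, lowers it to exactly $2-p/2$ (Theorem~\ref{thm:white}). Approximating the covariance in total variation stays quadratic even for $p=2$ (Proposition~\ref{prop:approx}).
\item We reduce the simulation of an arbitrary harmonizable GP with white noise on a lattice to this problem, with no truncation or aliasing error (Proposition~\ref{prop:lattice}).
\end{itemize}

\section{Background}\label{sec:background}
A zero-mean GP on $\mathbb{R}^d$ is harmonizable if its kernel has the form
\begin{align}\label{eq:harmonizable}
k(x,x')=\iint \exp\bigl(\ii(\omega\cdot x-\omega'\cdot x')\bigr)\,\mu(\dd\omega,\dd\omega'),
\end{align}
where $\mu$ is a complex measure with finite total variation $\|\mu\|$~\citep{loeve.1978}. Stationary kernels are those for which $\mu$ is carried by the diagonal.

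Throughout, $\|\cdot\|$ applied to vectors and matrices is the Euclidean and the operator norm, $\preceq$ is the positive semi-definite order, and $\CN(0,\Sigma)$ is the circular complex Gaussian law with covariance $\Sigma$. If $W\sim\CN(0,\Sigma)$, then $\sqrt2\,\mathrm{Re}\,W\sim\Nor(0,\mathrm{Re}\,\Sigma)$. Constants in $\bigO$ and $\Omega$ are absolute unless stated otherwise.

\subsection{Regular Fourier Features}
Let $\omega_1,\dots,\omega_N$, $N\ge2$, be the nodes of a regular grid in $\mathbb{R}^d$. The model of \citet{jawaid.2026}, written here for general $d$, is
\begin{align}\label{eq:model}
Z(x)=\sum_{j=1}^N \exp(\ii\,\omega_j\cdot x)\,W_j,\qquad W\sim\CN(0,S+D).
\end{align}
The spectral matrix $S$ is Hermitian and positive semi-definite. For a spectral density $s$, it is $S_{ij}=s(\omega_i,\omega_j)\Delta\omega^{2d}$. The jitter $D=\diag(D_1,\dots,D_N)$ adds an independent stationary process of variance $\sum_iD_i$. The usual choice $D=(\sigma^2/N)I$ adds band-limited white noise of variance $\sigma^2$.

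An FFT maps $W$ invertibly to the values of $Z$ at $N$ lattice points. Simulating~\eqref{eq:model} thus amounts to sampling $W$. For a stationary process $S$ is diagonal and this is immediate, so the difficulty studied here is entirely due to nonstationarity.

\begin{table}[ht]
\centering
\caption{Worst-case cost of sampling the weights in~\eqref{eq:model} with white jitter at a fixed signal-to-noise ratio, omitting logarithmic factors. The last two rows are expected costs in the access model of Section~\ref{sec:access}, and Theorem~\ref{thm:white} gives matching lower bounds.}
\label{tab:comparison}
\small
\begin{tabular}{@{}lcccc@{}}
\toprule
Method & Exact & Uses envelope & Entries read & Time\\
\midrule
Cholesky \citep{jawaid.2026} & yes & no & $N^2$ & $N^3$\\
Dense Krylov methods \citep{chow.2014,pleiss.2020} & no & no & $N^2$ & at least $N^2$\\
This work, bounded variation & yes & yes & $N^{3/2}$ & $N^{3/2}$\\
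This work, square-integrable marginal & yes & yes & $N$ & $N$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
Krylov and contour-integral samplers replace the factorization by matrix-vector products~\citep{chow.2014,pleiss.2020}, and \citet{stephenson.2022} bound their error in total variation. For a dense matrix, a single product already costs $N^2$ operations, whatever the preconditioner (Table~\ref{tab:comparison}). Sparse Cholesky methods reach nearly linear time, with guarantees for kernels such as Green's functions of elliptic operators~\citep{schaefer.2021}. Entrywise sparsification~\citep{achlioptas.2007} gives operator-norm approximations with few entries, and hence approximate samples. Proposition~\ref{prop:approx} shows that a surrogate matrix built from $o(N^2)$ entries can have the wrong Gaussian law. That generating samples can be easier than learning a distribution is also the theme of \citet{axelrod.2020}, in a different model.

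The closest work in spirit is exact subsampling in Markov chain Monte Carlo. Poisson-minibatched Gibbs sampling~\citep{zhang.2019} and the subsampled Zig-Zag process~\citep{bierkens.2019} preserve their target while inspecting a few terms of its log-density. \citet{chen.2026} obtain high-accuracy log-concave samplers from stochastic gradients. Their query bound contains the total gradient variance, which is in general of order $N^2$ or more when gradients are estimated from single entries. For a Gaussian target, all these methods access the precision matrix. We are given the covariance, and we require an exact sample after finitely many steps.

Several of our tools are classical. The coordinate update is that of \citet{adler.1981}. The link between Gaussian samplers and linear iterations is developed by \citet{goodman.1989} and \citet{fox.2017}. Our update order has the shape of a multigrid W-cycle~\citep{goodman.1989}, and it is a deterministic counterpart of the nonuniform coordinate sampling of \citet{leventhal.2010}. Lemma~\ref{lem:factory} applies the Poisson rejection device used by \citet{beskos.2006} and \citet{chen.2026}. The final correction is the squeeze method~\citep{devroye.1986}. To our knowledge, the resulting complexity bounds and the matching lower bounds are new.

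\section{Simulation Without the Spectral Matrix}\label{sec:method}

\subsection{Access Model}\label{sec:access}
An \emph{envelope} is a symmetric matrix $b$ with $|S_{ij}|\le b_{ij}$. Its marginal spectrum and its mass are
\begin{align}
\nu_i=\sum_j b_{ij},\qquad c=\sum_i\nu_i .
\end{align}
For $b_{ij}=|S_{ij}|$, the mass is the total variation of the discretized spectral measure. Given a jitter with all $D_i>0$, we set
\begin{align}\label{eq:r}
r_i=1+\sum_j\frac{b_{ij}}{\sqrt{D_iD_j}},\qquad R=\sum_i r_i .
\end{align}
We assume that $\nu_i$, $D_i$, and $r_i$ are known, that $b_{ij}$ can be looked up, and that for each $i$ an index $j$ can be drawn with probability proportional to $b_{ij}/\sqrt{D_j}$. An \emph{evaluation} returns one entry $S_{ij}$. Each of these operations has unit cost, as do real arithmetic, elementary functions, and draws of uniform and standard Gaussian variables.

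The sampling tables depend only on the envelope and the jitter. For a bounded density on a finite band, a constant envelope will do, and the jitters used below then require only uniform draws. For these jitters and an envelope that is a product over the $d$ axes, tables of size $\bigO(dm^2)$ give each operation in time $\bigO(d)$. The density itself need not be separable. For arbitrary $S$, one can take $b_{ij}=|S_{ij}|$ and build alias tables~\citep{devroye.1986} once, in time $\bigO(N^2)$.

\subsection{An Exact Sampler}\label{sec:sampler}
We first pass to real coordinates. With $\tilde S=D^{-1/2}SD^{-1/2}$, let
\begin{align}\label{eq:A}
A=I+2\begin{pmatrix}\mathrm{Re}\,\tilde S&-\mathrm{Im}\,\tilde S\\ \mathrm{Im}\,\tilde S&\mathrm{Re}\,\tilde S\end{pmatrix}\succeq I .
\end{align}
If $V=(V',V'')\sim\Nor(0,A+I)$, then $\frac12D^{1/2}(V'+\ii V'')\sim\CN(0,S+D)$. Each frequency corresponds to two rows of $A$, and both inherit its value $r_i$.

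The matrix $A$ has the envelope $b'$ that consists of the identity plus $2b_{ij}/\sqrt{D_iD_j}$ in each of the four blocks. Its row sums $a_i$ satisfy $1\le a_i\le4r_i$. If $J$ is drawn with probabilities $b'_{ij}/a_i$, then for any vector $y$ one evaluation yields the variable
\begin{align}\label{eq:estimate}
X=a_i\,\frac{A_{iJ}}{b'_{iJ}}\,y_J,\qquad \E[X]=(Ay)_i,\qquad |X|\le a_i\|y\|_\infty .
\end{align}

The plan is to draw $Y$ approximately from $\Nor(0,A^{-1})$, to form $AY$ plus Gaussian noise, and to correct the remaining error by rejection. Every inner product $(AY)_i$ in the first two steps appears together with Gaussian noise. Their sum can be sampled exactly without computing the inner product.

\begin{lemma}\label{lem:factory}
Given $B\ge0$ and independent copies of a variable $X\in[-B,B]$ with unknown mean $\theta$, one can sample exactly from $\Nor(\theta,1)$. The expected time and the expected number of copies are $\bigO(1+B^2)$.
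\end{lemma}

\paragraph{Coordinate Updates}
Assign to row $i$ the least integer level $\ell_i$ with $2^{\ell_i}>a_i$, and the step size $\tau_i=2^{-\ell_i}$. Then $\ell_i\ge1$ and $2^{\ell_i}\le2a_i$. An \emph{update} of coordinate $i$ is
\begin{align}\label{eq:update}
Y_i\leftarrow Y_i-\tau_i(AY)_i+\sqrt{v_i}\,\xi,\qquad v_i=2\tau_i-\tau_i^2A_{ii}\ge\tau_i,\qquad \xi\sim\Nor(0,1).
\end{align}
A \emph{sweep} of level $\ell$ updates all coordinates of that level in increasing order and then again in decreasing order. Let $L$ be the highest level, let $\mathcal{C}_{L+1}$ be the empty sequence, and define
\begin{align}\label{eq:cycle}
\mathcal{C}_\ell=(\mathcal{C}_{\ell+1},\ \text{sweep of level }\ell,\ \mathcal{C}_{\ell+1}),\qquad \ell=L,\dots,1 .
\end{align}
We call $\mathcal{C}_1$ a \emph{cycle}. It updates coordinate $i$ exactly $2^{\ell_i}\le2a_i$ times. Each cycle reduces the error by a constant factor, however large the condition number of $A$ is.

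\begin{lemma}\label{lem:cycle}
Start from $Y=0$. After any fixed sequence of updates, $Y$ is a zero-mean Gaussian vector with covariance at most $A^{-1}$. After $T$ cycles, $A^{1/2}Y$ has covariance $I-G^{2T}$, where $G$ is symmetric and
\begin{align*}
0\preceq G\preceq (I+A/16)^{-1}\preceq\tfrac{16}{17}I .
\end{align*}
\end{lemma}

\paragraph{The Algorithm}
Fix a set $H$ of \emph{heavy} frequencies, and call the others \emph{light}. Heavy rows of $A$ are read in full, and their inner products $(AY)_i$ are kept current after every update. For light rows we use~\eqref{eq:estimate} and Lemma~\ref{lem:factory}. Let $\eta=1/(24R^4)$, and let $T$ be the least integer with $4R(16/17)^{2T}\le\eta$.
\begin{enumerate}
\item Run $T$ cycles from $Y=0$.
\item Draw $V_i\sim\Nor((AY)_i,1+\eta)$ for all $i$, independently given $Y$.
\item Draw $\zeta$ uniformly from $[0,1]$. If $\zeta\le1-\eta\|V\|^2$, return $V$.
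\item Otherwise, read all of $A$ and compute the covariance $C$ of the vector produced by Steps 1 and 2. Return $V$ if
\begin{align}\label{eq:accept}
\zeta\le\exp\Bigl(-\tfrac12V^\top\bigl((A+I)^{-1}-C^{-1}\bigr)V\Bigr),
\end{align}
and restart from Step 1 if not.
\end{enumerate}
Step 4 is expensive, but a trial reaches it with probability at most $1/(2R^3)$. Appendix~\ref{app:sampler} proves the two lemmas and the following theorem.

\begin{theorem}\label{thm:sampler}
In the access model of Section~\ref{sec:access}, for every $S\succeq0$, every positive diagonal $D$, and every set $H$, the algorithm yields an exact sample from $\CN(0,S+D)$. Its expected time and expected number of evaluations are, respectively,
\begin{align*}
\bigO\Bigl(\Bigl(|H|R+\sum_{i\notin H}r_i^2\Bigr)\log^2(2R)\Bigr)
\qquad\text{and}\qquad
\bigO\Bigl(|H|N+\sum_{i\notin H}r_i^2\,\log^2(2R)\Bigr).
\end{align*}
\end{theorem}

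\subsection{Simulation Cost}\label{sec:cost}
We now apply Theorem~\ref{thm:sampler} to two jitters and show that the resulting rates cannot be improved. The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}. The lower bounds allow adaptive, randomized algorithms that know the envelope completely and have unlimited computing time.

\paragraph{Noise-Free Processes}
Suppose the target is $\CN(0,S)$. An output $\hat W$ has \emph{mean-square error} at most $e$ if it can be coupled with $W\sim\CN(0,S)$ so that $\E\|\hat W-W\|^2\le e$. By Parseval's identity, this is the squared error of the path, averaged over a period. We are free to choose the jitter, and we shape it like the marginal spectrum.

\begin{theorem}\label{thm:shaped}
In the access model of Section~\ref{sec:access}, the following hold for $0<\varepsilon\le1$.
\begin{enumerate}
\item[(i)] \emph{Upper bound.} For every $S\succeq0$ and every envelope, one can sample exactly from $\CN(0,S+\varepsilon\diag(\nu))$ in expected time $\bigO(N\varepsilon^{-2}\log^2(N/\varepsilon))$. This sample has mean-square error at most $\varepsilon c$.
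\item[(ii)] \emph{Lower bound.} There are absolute constants $\varepsilon_0,N_0>0$ with the following property. For $\varepsilon\le\varepsilon_0$ and $N\ge N_0$, there is an envelope such that any algorithm with mean-square error at most $\varepsilon c$ for all $S\succeq0$ under it needs $\Omega(\min\{N^2,N/\varepsilon^2\})$ expected evaluations for some such $S$.
\end{enumerate}
\end{theorem}

If $k$ is the kernel of the noise-free model, the process in (i) is Gaussian with kernel $k+\varepsilon k_{\mathrm{stat}}$, where $k_{\mathrm{stat}}(x,x')=\sum_j\nu_j\exp(\ii\,\omega_j\cdot(x-x'))$. For nonnegative spectral measures and $b=S$, this stationary kernel also appears in \citet[Appendix~A]{jawaid.2026}. They show that the random features of \citet{samo.2015} and \citet{ton.2018} estimate $(k+k_{\mathrm{stat}})/2$, which up to scale is the case $\varepsilon=1$. Theorem~\ref{thm:shaped} gives the cost of making this bias small on a grid.

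\paragraph{White Noise}
When the noise is part of the model, its shape is prescribed. For $D=(\sigma^2/N)I$, the cost depends on how concentrated the marginal spectrum is. We measure this by the $L^p$ norm
\begin{align}
\beta_p=\Bigl(\frac1N\sum_i(N\nu_i)^p\Bigr)^{1/p},\qquad \beta_1=c,
\end{align}
and we call $\beta_p/\sigma^2$ the signal-to-noise ratio.

\begin{theorem}\label{thm:white}
Let $1\le p\le2$, $\gamma\ge1$, and $D=(\sigma^2/N)I$ with $\sigma>0$. In the access model of Section~\ref{sec:access}, the following hold.
\begin{enumerate}
\item[(i)] \emph{Upper bound.} If $1+\beta_p/\sigma^2\le\gamma$, one can sample exactly from $\CN(0,S+D)$ in expected time
\begin{align*}
\bigO\bigl(\gamma^{1+p/2}N^{2-p/2}\log^2(\gamma N)\bigr).
\end{align*}
With another choice of $H$, the expected number of evaluations is $\bigO(\gamma^{p}N^{2-p/2}\log^2(\gamma N))$.
\item[(ii)] \emph{Lower bound.} There are absolute constants $\gamma_0,N_0$ with the following property. For $\gamma\ge\gamma_0$ and $N\ge N_0$, there is an envelope with $1+\beta_p/\sigma^2\le\gamma$ such that any algorithm whose output is within total variation distance $1/2$ of $\CN(0,S+D)$ for all $S\succeq0$ under it needs
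\begin{align*}
\Omega\bigl(\min\{N^2,\gamma^pN^{2-p/2}\}\bigr)
\end{align*}
expected evaluations for some such $S$.
\end{enumerate}
\end{theorem}

Since reading the whole matrix always suffices, the number of evaluations is determined up to logarithms for all $\gamma\ge\gamma_0$. The running time is determined up to logarithms for fixed $\gamma\ge\gamma_0$. The hard covariance matrices in (ii) have condition number at most $17$, including those that force $\Omega(N^2)$ evaluations. Good conditioning alone therefore does not permit subquadratic simulation.

\paragraph{Comparison with Kernel Approximation}
A common route to a sample is to compute a covariance matrix $\hat\Sigma$ that defines nearly the right Gaussian law and then to sample from it. This route is quadratic even when exact simulation is nearly linear.

\begin{proposition}\label{prop:approx}
Let $N\ge3$ and $D=(\sigma^2/N)I$. There is an envelope with $\beta_2\le2\sigma^2$ and the following property. If an algorithm makes at most $N(N-1)/4$ evaluations and returns $\hat\Sigma\succeq0$, then for some $S\succeq0$ under the envelope, the total variation distance between $\CN(0,\hat\Sigma)$ and $\CN(0,S+D)$ is at least $1/900$ with probability $1-e^{-\Omega(N^2)}$.
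\end{proposition}

\paragraph{Assumptions and Limitations}
Exactness refers to the jittered law and to real arithmetic. The cost grows polynomially as the jitter decreases, and the lower bounds show that this is unavoidable until the whole matrix is read. For a jitter near machine precision, our bounds give no gain over Cholesky. The running times exclude the preparation of the sampling tables. Finally, $N$ itself still grows exponentially with $d$, as it is the size of the output. The results are theoretical, and we have not optimized constants.

\subsection{Extension to the Undiscretized Process}\label{sec:lattice}
The choice $S_{ij}=s(\omega_i,\omega_j)\Delta\omega^{2d}$ incurs truncation and aliasing errors~\citep[Theorem~2]{jawaid.2026}. On a lattice, both can be removed by averaging $\mu$ against Fej\'er kernels. Neither a density nor a bounded spectral support is then needed. After shifting and rescaling the inputs, let $\mathcal{X}=\{x\in\mathbb{Z}^d:\|x\|_\infty<m/2\}$ with $m$ odd, and let $n=m^d$.

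\begin{proposition}\label{prop:lattice}
Let $k$ be a real harmonizable kernel, $K$ its kernel matrix on $\mathcal{X}$, and $\sigma>0$. There is a spectral matrix $S\succeq0$ on $N=2^dn$ nodes with the following properties.
\begin{enumerate}
\item[(i)] A sample from $\CN(0,S+4^{-d}\sigma^2I/N)$ can be turned into an exact sample from $\Nor(0,K+\sigma^2I)$ in time $\bigO(N\log N)$.
\item[(ii)] The envelope $b_{ij}=|S_{ij}|$ has $\beta_1\le\|\mu\|$. If the marginal of $|\mu|$, taken modulo $2\pi$, has a density $f$ with respect to the uniform probability measure on the torus, then $\beta_p\le\|f\|_{L^p}$.
\item[(iii)] The matrix $S$ can be computed from values of $k$ in time $\bigO(N^2\log N)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:lattice}. Together with Theorem~\ref{thm:white}, it gives a statement that needs only kernel values. Fix $d$ and a bound on $\|\mu\|/\sigma^2$. After one preprocessing step of cost $\bigO(n^2\log n)$, each independent exact sample from $\Nor(0,K+\sigma^2I)$ takes expected time $\bigO(n^{3/2}\log^2n)$. If $\|f\|_{L^2}/\sigma^2$ is bounded, it takes $\bigO(n\log^2n)$. Both rates are below the cost of multiplying by a precomputed dense Cholesky factor. Our lower bounds do not cover the cost per sample after such preprocessing.

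\section{Conclusion}
Under a known envelope, the correlated weights of a regular Fourier model with jitter can be sampled exactly without, in a typical run, forming their covariance. Up to logarithms, and in the parameter ranges of Theorems~\ref{thm:shaped} and~\ref{thm:white}, the worst-case cost is $N/\varepsilon^2$ for mean-square error $\varepsilon c$ and $N^{2-p/2}$ for white noise at a fixed signal-to-noise ratio. A square-integrable marginal spectrum thus makes nonstationary simulation scale with $N$ almost as stationary simulation does.

Two questions remain open. For $p<2$, the upper and lower bounds on the running time differ by the factor $\gamma^{1-p/2}$. We also do not know whether the same exponents hold for exact simulation conditioned on data at an arbitrary subset of the lattice.

\appendix

\section{Analysis of the Sampler}\label{app:sampler}

\begin{proof}[Proof of Lemma~\ref{lem:factory}]
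First let $|X|\le1$, and let $\phi$ be the standard Gaussian density. Propose $z$ from the density proportional to $\phi(z)e^{|z|}$. This is the law of a random sign times an $\Nor(1,1)$ variable conditioned to be positive. Take a Poisson number of fresh copies of $X$, with Poisson mean $2|z|$. Each copy independently rejects the proposal with probability $(1-X\sgn z)/2$. By Poisson thinning, the proposal survives with probability
\begin{align*}
\exp\bigl(-|z|(1-\theta\sgn z)\bigr)=e^{\theta z-|z|}.
\end{align*}
An accepted value therefore has density proportional to $\phi(z)e^{\theta z}$, so its law is $\Nor(\theta,1)$. A trial has expected cost $\bigO(1)$ and succeeds with probability $e^{\theta^2/2}/\int\phi(z)e^{|z|}\dd z\ge1/(2\sqrt e)$. By Wald's identity, repeating trials until success has expected cost $\bigO(1)$.

For general $B$, let $q=\lfloor B^2\rfloor+1$. Apply the procedure $q$ times to $X/\sqrt q$, and divide the sum of the outputs by $\sqrt q$.
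\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
\emph{One update.} Let $u_i=\sqrt{\tau_i}A^{1/2}e_i$ and $Q_i=I-u_iu_i^\top$. Since $\|u_i\|^2=\tau_iA_{ii}<1$, we have $0\prec Q_i\preceq I$. The update~\eqref{eq:update} maps $A^{1/2}Y$ to
\begin{align*}
Q_iA^{1/2}Y+\sqrt{2-\|u_i\|^2}\;u_i\,\xi ,
\end{align*}
and the noise term has covariance $I-Q_i^2$. By induction, after updating $i_1,\dots,i_t$ the vector $A^{1/2}Y$ is zero-mean Gaussian with covariance $I-\Pi\Pi^\top\preceq I$, where $\Pi=Q_{i_t}\cdots Q_{i_1}$. This proves the first claim.

\emph{One sweep.} Number the coordinates of level $\ell$ as $1,\dots,q$. The product belonging to the sweep is $P_\ell=(Q_q\cdots Q_1)^\top(Q_q\cdots Q_1)\succ0$. Let $E_\ell=\sum_{t\le q}u_tu_t^\top$. For an empty level, $P_\ell=I$ and $E_\ell=0$. The Gram matrix $(u_s^\top u_t)=(2^{-\ell}A_{st})$ has absolute row and column sums below one. Hence this matrix and its strictly lower triangular part both have norm at most one. In particular, $E_\ell\preceq I$.

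Given $x_0$, put $x_t=Q_tx_{t-1}$ and $\alpha_t=u_t^\top x_{t-1}$. Then
\begin{align*}
x_0^\top(I-P_\ell)x_0=\|x_0\|^2-\|x_q\|^2=\sum_t(2-\|u_t\|^2)\alpha_t^2\ge\|\alpha\|^2 .
\end{align*}
Moreover, $u_t^\top x_0=\alpha_t+\sum_{s<t}(u_t^\top u_s)\alpha_s$, which gives $x_0^\top E_\ell x_0\le4\|\alpha\|^2$. Thus $P_\ell\preceq I-E_\ell/4$, and so
\begin{align}\label{eq:sweep}
P_\ell^{-1}\succeq I+E_\ell/4 .
\end{align}

\emph{One cycle.} The product belonging to $\mathcal{C}_\ell$ satisfies $G_\ell=G_{\ell+1}P_\ell G_{\ell+1}$ with $G_{L+1}=I$, so it is symmetric and positive definite. Let $F_\ell=G_\ell^{-1}-I$, and abbreviate $F=F_{\ell+1}$ and $E=E_\ell$. By~\eqref{eq:sweep} and $F^2\succeq FEF/4$,
\begin{align*}
I+F_\ell\succeq(I+F)(I+E/4)(I+F)\succeq I+2F+\tfrac14\bigl(FEF+(I+F)E(I+F)\bigr).
\end{align*}
For any $x$, the vectors $E^{1/2}(I+F)x$ and $E^{1/2}Fx$ differ by $E^{1/2}x$. The sum of their squared norms is therefore at least $\frac12x^\top Ex$. This shows that $F_\ell\succeq2F_{\ell+1}+E_\ell/8$. Iterating,
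\begin{align*}
F_1\succeq\frac1{16}\sum_\ell2^\ell E_\ell=\frac1{16}\sum_iA^{1/2}e_ie_i^\top A^{1/2}=\frac{A}{16}.
\end{align*}
The second claim follows with $G=G_1$ and $\Pi=G^T$, where $T$ is the number of cycles.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampler}]
\emph{Implementation.} We keep the running maximum $M$ of all values $|Y_j|$ seen in the current trial. For a light update, we apply Lemma~\ref{lem:factory} to $-\tau_iX/\sqrt{v_i}$, with $X$ from~\eqref{eq:estimate}, and add $\sqrt{v_i}$ times the output to $Y_i$. The square of this variable is at most $\tau_ia_i^2M^2\le a_iM^2$. For a light row in Step 2, we apply the lemma to $X/\sqrt{1+\eta}$, whose square is at most $a_i^2M^2$, and rescale. Conditionally on the past, each step has exactly the prescribed Gaussian law. Lemma~\ref{lem:cycle} therefore applies.

\emph{Exactness.} Let $\Sigma=A+I$. The vector $V$ from Step 2 is zero-mean Gaussian with covariance
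\begin{align*}
C=\Sigma+\eta I-A^{1/2}G^{2T}A^{1/2}.
\end{align*}
Since $\|A\|\le\max_ia_i\le4R$, the choice of $T$ gives $\Sigma\preceq C\preceq\Sigma+\eta I$. As $\Sigma\succeq I$, it follows that
\begin{align*}
0\preceq\Sigma^{-1}-C^{-1}\preceq\Sigma^{-1}-(\Sigma+\eta I)^{-1}\preceq\eta I .
\end{align*}
The right-hand side of~\eqref{eq:accept} thus lies between $1-\eta\|V\|^2$ and $1$. Steps 3 and 4 together accept precisely when~\eqref{eq:accept} holds. The acceptance probability is proportional to the ratio of the densities of $\Nor(0,\Sigma)$ and $\Nor(0,C)$, so the returned vector has law $\Nor(0,\Sigma)$.

\emph{Cost of Step 4.} We have $\E\|V\|^2\le\sum_{i\le 2N}(a_i+2)\le12R$. A trial reaches Step 4 with probability at most $12R\eta=1/(2R^3)$. It contains $\bigO(RT)$ updates, where $T=\bigO(\log 2R)$. Propagating the covariance of $Y$ through one update takes time $\bigO(N^2)$, so Step 4 takes time $\bigO(RTN^2+N^3)=\bigO(R^3T)$. Its expected contribution is $\bigO(T)$ operations and $\bigO(1)$ evaluations. A trial succeeds with probability at least $1/2$. By Wald's identity, it remains to bound the expected cost of one trial.

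\emph{Cost of Steps 1 to 3.} By Lemma~\ref{lem:cycle} and $A^{-1}\preceq I$, the final value of $M$ is the largest absolute value among $\bigO(RT)$ zero-mean Gaussian variables with variance at most one. A union bound gives $\E[M^2]=\bigO(\log2R)$. A light row is updated at most $2a_iT$ times, each time at conditional expected cost $\bigO(1+a_iM^2)$. Step 2 adds $\bigO(1+a_i^2M^2)$. Its total expected cost, in time and in evaluations, is therefore $\bigO(r_i^2\log^2(2R))$.

Reading the heavy rows takes $\bigO(|H|N)$ evaluations. Keeping their inner products current takes time $\bigO(|H|)$ per update, and $\bigO(|H|RT)$ in total. Since $2^L\le8R$, the remaining bookkeeping takes time $\bigO(RT)$. This is absorbed because $R\le|H|R+\sum_{i\notin H}r_i^2$.
\end{proof}

\section{Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:shaped}(i)]
Weights with $\nu_i=0$ vanish and are discarded. Take $D_i=\varepsilon\nu_i$. The symmetric matrix $\tilde b_{ij}=b_{ij}/\sqrt{\nu_i\nu_j}$ is similar to the stochastic matrix $(b_{ij}/\nu_i)$, so $\|\tilde b\|=1$. By~\eqref{eq:r}, $r=\mathbf{1}+\varepsilon^{-1}\tilde b\,\mathbf{1}$. Hence
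\begin{align*}
\sum_ir_i^2\le4N/\varepsilon^2,\qquad R\le2N/\varepsilon .
\end{align*}
Theorem~\ref{thm:sampler} with $H=\emptyset$ gives the running time. The output has the law of $W+W'$ with independent $W\sim\CN(0,S)$ and $W'\sim\CN(0,D)$, and $\E\|W'\|^2=\varepsilon c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:white}(i)]
Here $r_i=1+N\nu_i/\sigma^2$. Minkowski's inequality gives $\sum_ir_i^p\le N\gamma^p$, and hence $R\le N\gamma$. For $H=\{i:r_i>\theta\}$, we obtain
\begin{align*}
|H|\le N\gamma^p\theta^{-p},\qquad\sum_{i\notin H}r_i^2\le N\gamma^p\theta^{2-p}.
\end{align*}
Apply Theorem~\ref{thm:sampler} with $\theta=\sqrt{N\gamma}$ for the running time and with $\theta=\sqrt N$ for the number of evaluations.
\end{proof}

\section{Lower Bounds}\label{app:lower}
For $h\le n$ and a matrix $U\in\{\pm n^{-1/2}\}^{h\times n}$, let
\begin{align*}
\Sigma_U=\begin{pmatrix}9I_h&U\\U^\top&9I_n\end{pmatrix}.
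\end{align*}
We call $U$ \emph{admissible} if $\|U\|\le8$. In that case $I\preceq\Sigma_U\preceq17I$. A uniformly random $U$ is admissible with probability at least $1-e^{-3n}$. Indeed, the two unit spheres have $\frac14$-nets of size at most $9^n$, and $\|U\|$ is at most twice the maximum of $x^\top Uy$ over these nets. By Hoeffding's inequality, each such term exceeds $4$ with probability at most $e^{-8n}$.

For a true sample $(z,w)\sim\Nor(0,\Sigma_U)$, the vector $z$ predicts part of $Uw$, and the residual $Uw-z/9$ has variance $9-1/9$ per coordinate. An algorithm that has read few entries cannot reproduce this, because the unread signs alone contribute a variance close to $9$.

\begin{lemma}\label{lem:hard}
There is an absolute constant $h_0$ such that the following holds for $h_0\le h\le n$. Let $U$ be uniformly distributed on the admissible matrices. Suppose that an algorithm reads entries of $U$ and returns $V$, and that $V$ can be coupled with a vector $V^*$ whose conditional law given $U$ is $\Nor(0,\Sigma_U)$, in such a way that
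\begin{align*}
\Pr\bigl(\|V-V^*\|^2\le10^{-8}h\bigr)\ge\tfrac12 .
\end{align*}
Then the expected number of entries read is at least $hn/640000$.
\end{lemma}

\begin{proof}
Let $q=hn/160000$, and suppose that the expected number of entries read is below $q/4$. Write $V=(z,w)$ and $V^*=(z^*,w^*)$. Call $y\in\mathbb{R}^n$ \emph{regular} if
\begin{align*}
\|y\|^2\ge8.99\,n\qquad\text{and}\qquad\sum_jy_j^4\le256\,n .
\end{align*}

\emph{An event that must be likely.} Given $U$, the coordinates of $w^*$ are independent, with second moment $9$ and fourth moment $243$. The Gaussian vector $Uw^*-z^*/9$ has coordinate variances $9-\frac29+\frac19<8.89$, and its covariance has norm $\bigO(1)$. By Chebyshev's inequality, with probability $1-\bigO(1/h)$ the vector $w^*$ is regular and $\|Uw^*-z^*/9\|^2\le8.9\,h$.

Let $\mathcal{E}$ be the event that
\begin{enumerate}
\item[(a)] the algorithm stops after reading at most $q$ entries,
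\item[(b)] $w$ is within distance $10^{-4}\sqrt n$ of a regular vector, and
\item[(c)] $\|Uw-z/9\|^2\le8.91\,h$.
\end{enumerate}
Condition (a) fails with probability at most $1/4$ by Markov's inequality. Since $(\sqrt{8.9}+9\cdot10^{-4})^2<8.91$, the hypothesis gives $\Pr(\mathcal{E})\ge\frac14-\bigO(1/h)$. Now run the algorithm on a matrix $U$ that is uniform on all sign patterns. Then
\begin{align}\label{eq:likely}
\Pr(\mathcal{E})\ge(1-e^{-3n})\bigl(\tfrac14-\bigO(1/h)\bigr).
\end{align}

\emph{The same event is unlikely.} Keep $U$ uniform on all sign patterns. Condition on the internal randomness of the algorithm and on the entries it has read, and suppose that (a) and (b) hold. Then $z$ and $w$ are fixed, and the unread signs are independent and uniform. Hence
\begin{align*}
(Uw-z/9)_i=g_i+\chi_i,\qquad\chi_i=\sum_{j:\,(i,j)\text{ unread}}U_{ij}w_j,
\end{align*}
where $g$ is fixed and the $\chi_i$ are independent and symmetric. Let $s_i^2$ be the variance of $\chi_i$, and let $y$ be the regular vector in (b). By the Cauchy--Schwarz inequality,
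\begin{align*}
\sum_{(i,j)\text{ unread}}y_j^2\ge8.99\,hn-\sqrt{q\cdot256\,hn}=8.95\,hn .
\end{align*}
The triangle inequality over the unread pairs gives $\sum_is_i^2\ge(\sqrt{8.95}-10^{-4})^2h\ge8.94\,h$. Also $\|y\|^2\le16n$, so $s_i^2\le\|w\|^2/n\le17$. A weighted sum of random signs satisfies $\mathrm{Var}(\chi_i^2)\le2s_i^4$. Therefore
\begin{align*}
\E\|g+\chi\|^2\ge\|g\|^2+8.94\,h,\qquad\mathrm{Var}\,\|g+\chi\|^2\le68\|g\|^2+578\,h .
\end{align*}
By Chebyshev's inequality, the conditional probability of (c) is at most
\begin{align*}
\frac{68\|g\|^2+578\,h}{(\|g\|^2+0.03\,h)^2}=\bigO(1/h),
\end{align*}
uniformly in $g$. Thus $\Pr(\mathcal{E})=\bigO(1/h)$, which contradicts~\eqref{eq:likely} if $h_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shaped}(ii)]
Let
\begin{align*}
h=n=\Bigl\lfloor\min\Bigl\{\frac N2,\Bigl(\frac{10^{-8}}{16\,\varepsilon}\Bigr)^2\Bigr\}\Bigr\rfloor,\qquad t=\Bigl\lfloor\frac N{2n}\Bigr\rfloor\ge\frac{N}{4n}.
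\end{align*}
Choose $\varepsilon_0$ and $N_0$ so that $n\ge\max\{h_0,81\}$. Let $S$ be block diagonal with blocks $\Sigma_{U_1},\dots,\Sigma_{U_t}$, padded with zeros, where the $U_j$ are admissible. The envelope $b_{ij}=|S_{ij}|$ does not depend on the signs, and its mass is $c=2nt(9+\sqrt n)\le4tn^{3/2}$.

Suppose an algorithm has mean-square error at most $\varepsilon c$ and makes at most $Q$ expected evaluations on each of these matrices. Given a uniformly random admissible $U$, place it in a uniformly random block, and fill the other blocks with independent uniform admissible matrices. Run the algorithm, and return the chosen block $V$ of $\sqrt2\,\mathrm{Re}\,\hat W$. Let $V^*$ be the same block of $\sqrt2\,\mathrm{Re}\,W$ in the coupling that defines the mean-square error.

The position of the block is independent of $S$. Hence the expected number of entries of $U$ that are read is at most $Q/t$, and
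\begin{align*}
\E\|V-V^*\|^2\le2\varepsilon c/t\le8\varepsilon n^{3/2}\le\tfrac12\cdot10^{-8}h .
\end{align*}
By Markov's inequality, Lemma~\ref{lem:hard} applies. It gives $Q=\Omega(tn^2)=\Omega(Nn)$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:white}(ii)]
Let $h=\lfloor\min\{N/2,(\gamma/4)^pN^{1-p/2}\}\rfloor$ and $n=N-h\ge N/2$. Choose $\gamma_0\ge24$ and $N_0$ so that $h\ge h_0$. For admissible $U$, let $S=(\sigma^2/N)(\Sigma_U-I)\succeq0$, with the common envelope $b_{ij}=|S_{ij}|$. The quantity $N\nu_i/\sigma^2$ equals $8+\sqrt n$ for $h$ rows and $8+h/\sqrt n$ for the others. Using $h/N\le(h/N)^{1/p}\le\gamma/(4\sqrt N)$, we find
\begin{align*}
1+\frac{\beta_p}{\sigma^2}\le9+\Bigl(\frac hN\Bigr)^{1/p}\sqrt n+\frac h{\sqrt n}\le9+\frac{1+\sqrt2}{4}\,\gamma\le\gamma .
\end{align*}
If the law of $\hat W$ is within total variation distance $1/2$ of $\CN(0,S+D)$, then $V=\sqrt{2N}\sigma^{-1}\mathrm{Re}\,\hat W$ can be coupled to agree with a sample from $\Nor(0,\Sigma_U)$ with probability at least $1/2$. By Lemma~\ref{lem:hard}, some admissible $U$ requires $\Omega(hN)$ expected evaluations.
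\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
We use \citet[Theorem~1.1]{devroye.2018}: for positive definite $\Sigma_1$ and $\Sigma_2$, the total variation distance between $\Nor(0,\Sigma_1)$ and $\Nor(0,\Sigma_2)$ is at least $\frac1{100}\min\{1,\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_{\mathrm F}\}$.

Scale so that $D=I$. Let $S=I+\Xi/N$, where $\Xi$ is symmetric with zero diagonal and independent uniform signs above it. Then $S\succeq0$, the envelope $|S_{ij}|$ has $\beta_2\le2\sigma^2$, and $\Sigma=S+I$ satisfies $I\preceq\Sigma\preceq3I$. Taking real parts does not increase total variation, so it suffices to compare $\Nor(0,\mathrm{Re}\,\hat\Sigma)$ with $\Nor(0,\Sigma)$.

At least $N(N-1)/4$ pairs $i<j$ are unread. Given the run of the algorithm, each of them independently satisfies $|\mathrm{Re}\,\hat\Sigma_{ij}-\Sigma_{ij}|\ge1/N$ with probability at least $1/2$. By Hoeffding's inequality, at least a third of them do so with probability $1-e^{-\Omega(N^2)}$. In that case $\|\mathrm{Re}\,\hat\Sigma-\Sigma\|_{\mathrm F}^2\ge(N-1)/(6N)\ge1/9$. Since $\Sigma\preceq3I$, the cited bound gives a distance of at least $1/900$. If $\mathrm{Re}\,\hat\Sigma$ is singular, the distance is one. Averaging over $\Xi$ yields a fixed $S$ with the stated property.
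\end{proof}

\section{Exact Representation on a Lattice}\label{app:lattice}

\begin{proof}[Proof of Proposition~\ref{prop:lattice}]
Take the nodes $\omega_j\in(\pi/m)\{-m,\dots,m-1\}^d$, and define
\begin{align*}
\psi(x)=\prod_{q=1}^d\max\Bigl\{0,1-\frac{|x_q|}m\Bigr\},\qquad
\varphi_j(\omega)=\frac1N\sum_{x\in\mathbb{Z}^d}\psi(x)\exp\bigl(\ii(\omega-\omega_j)\cdot x\bigr).
\end{align*}
The function $N\varphi_j$ is a product of Fej\'er kernels. It is nonnegative and has mean one on the torus. Orthogonality of characters modulo $2m$ gives
\begin{align}\label{eq:fejer}
\sum_j\varphi_j(\omega)\exp(\ii\,\omega_j\cdot x)=\psi(x)\exp(\ii\,\omega\cdot x),\qquad x\in\mathcal{X},\ \omega\in\mathbb{R}^d .
\end{align}
In particular, $\sum_j\varphi_j=1$. We set
\begin{align}\label{eq:Slattice}
S_{ij}=\iint\varphi_i(\omega)\varphi_j(\omega')\,\mu(\dd\omega,\dd\omega')
=\frac1{N^2}\sum_{x,x'\in\mathbb{Z}^d}\psi(x)\psi(x')\,e^{-\ii\omega_i\cdot x}\,k(x,x')\,e^{\ii\omega_j\cdot x'} .
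\end{align}
The second expression follows from~\eqref{eq:harmonizable} because $\varphi_j$ is real. It shows that $S\succeq0$ and that $S$ is a discrete Fourier transform of size $N^2$, which proves (iii).

\emph{(i)} Let $W\sim\CN(0,S+4^{-d}\sigma^2I/N)$, and evaluate~\eqref{eq:model} on $\mathcal{X}$ by an FFT. By~\eqref{eq:fejer} and~\eqref{eq:Slattice},
\begin{align*}
\E\bigl[Z(x)\overline{Z(x')}\bigr]=\psi(x)\psi(x')k(x,x')+4^{-d}\sigma^2\,\mathbf{1}\{x=x'\},\qquad x,x'\in\mathcal{X}.
\end{align*}
On $\mathcal{X}$ we have $\psi\ge2^{-d}$. Form $\sqrt2\,\mathrm{Re}\,Z(x)/\psi(x)$, and add independent Gaussian noise of variance $\sigma^2(1-4^{-d}\psi(x)^{-2})\ge0$ at each point. The result has law $\Nor(0,K+\sigma^2I)$.

\emph{(ii)} Let $\mu_1$ be the first marginal of $|\mu|$. Since $\varphi_j\ge0$ and $\sum_j\varphi_j=1$, we have $\nu_i\le\int\varphi_i\,\dd\mu_1$. Summing over $i$ gives $\beta_1\le\|\mu\|$. If $f$ exists and $\lambda$ denotes the uniform probability measure on the torus, Jensen's inequality for the probability measures $N\varphi_i\,\dd\lambda$ yields
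\begin{align*}
\beta_p^p\le\frac1N\sum_i\Bigl(\int fN\varphi_i\,\dd\lambda\Bigr)^p\le\sum_i\int f^p\varphi_i\,\dd\lambda=\|f\|_{L^p}^p .
\end{align*}
This completes the proof.
\end{proof}

\end{document}
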